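# A Short Proof That Bilevel Linear Programming with a Single Upper-Level Variable Is NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sugishita and Carvalho proved that the decision version of bilevel linear programming (LP) is NP-complete even if the leader has one variable, that variable enters one lower-level constraint, and all variables lie in $[0,1]$. We give a short, self-contained proof. Our follower minimizes the sum of its variables over a polytope with a componentwise least point, so its response can be read off the constraints. The proof needs no lexicographic or weighted follower objective, no penalty argument, and no bound on the size of optimal solutions. The same instance covers the pessimistic variant. Small changes to it give strong NP-hardness and the hardness of bilevel pricing with a single price.

## 1 Introduction

In a bilevel LP, a *leader* fixes some variables, and a *follower* then chooses the others by solving an LP that depends on the leader's decision. Ties in the follower's problem are broken for the leader in the *optimistic* variant and against the leader in the *pessimistic* variant. We use the optimistic variant unless we say otherwise.

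Jeroslow [9] proved that bilevel LP is NP-hard, Hansen et al. [8] proved strong NP-hardness, and Buchheim [1] placed the decision version in NP. Deng [5] showed that the problem is polynomially solvable for any fixed number of follower variables. Ketkov and Prokopyev [10] and Buchheim and Duer [2] have since refined the picture for small followers.

A small leader does not help. Sugishita and Carvalho [13] showed that one upper-level variable suffices for NP-completeness. An earlier result of the same kind, though not phrased in bilevel terms, is due to Disser and Skutella [6]. Using a pair of recursive networks that encode PARTITION, they showed that it is NP-hard to decide whether a parametric minimum-cost flow ever uses a given arc.

The proof in [13] extracts ternary digits of the leader's variable with a lexicographic LP. It converts that LP to an ordinary one through a theorem on aggregation weights, and it forces the digits to be binary through upper-level constraints. It then removes those constraints with an exact penalty theorem, which rests on a bound on the size of optimal solutions.

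In this paper, we prove the same theorem with a follower for which none of these conversions is needed. The only outside facts we use are the NP-completeness of SAT [7], LP duality, and the polynomial-time solvability of LP [12].

**Paper Structure.** Section 2 states the theorem and explains the idea. Section 3 proves two short lemmas, from which Section 4 deduces the theorem. Section 5 treats the pricing problem, and Section 6 concludes.

**Conventions.** All instances have rational data encoded in binary. We write $[n]=\{1,\dots,n\}$ and $[a]^+=\max\{a,0\}$. The symbols $\mathbf 0$, $\mathbf 1$ and $e_1$ denote the zero, all-ones and first unit vectors. Vectors are compared componentwise.

## 2 Main Result

We consider the problem

$$
\min_{x_1,x_2}\left\{c_{11}x_1+c_{12}^\top x_2\;:\;
\begin{array}{l}
0\le x_1\le 1,\\[2pt]
x_2\in\operatorname*{arg\,min}\limits_{x_2'}\left\{c_{22}^\top x_2' : A_{21}x_1+A_{22}x_2'\ge b_2,\ \mathbf 0\le x_2'\le \mathbf 1\right\}
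\end{array}\right\},
\tag{P}
$$

where $x_1$ is a scalar. Its decision version asks whether the optimal value is at most a given rational number $t$.

**Theorem 1.** *The decision version of (P) is NP-complete. It stays NP-complete when $A_{21}=-e_1$, even if, in addition, $c_{22}=\mathbf 1$ and the follower has exactly one optimal solution for every $x_1\in[0,1]$.*

Without the two additional restrictions, this is Theorem 1 of [13]. That paper reports that the first assertion was obtained independently in [10]. We have not been able to consult that proof, so our comparisons are with [13].

As in [13], we reduce from SAT and let the leader's variable select a truth assignment through an iterated folding map. Two changes shorten the argument.

First, our constraints bound each follower variable from below by nondecreasing functions of earlier variables. The follower therefore faces no trade-off: it can minimize all its variables at once. Each coordinate of the response is then monotone in $x_1$ and cannot oscillate. The *difference* of two coordinates can, and the leader's objective is free to subtract.

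Second, we read truth values from the *signs* of these differences. Every choice of the leader then represents an assignment, so there are no fractional solutions to exclude.

The ingredients have precedents. Polyhedra with a least element were studied by Cottle and Veinott [4], and evaluating maxima and averages by an LP is familiar from stochastic games [3]. Zhang et al. [15] write a ReLU network, layer by layer, as a difference of two convex functions. We apply this splitting to the tent map. Its iterates are a standard source of exponentially many oscillations [14], and Li et al. [11] use them to prove hardness for quadratic programs with a scalar parameter.

## 3 Auxiliary Results

Fix $n\ge1$ and write $\theta\in[0,1]$ for the leader's variable. Consider the following system in $u,v\in\mathbb R^{n+1}$:

$$
\begin{aligned}
&u_1\ge\theta,\qquad v_1\ge \tfrac12,\\
&u_{i+1}\ge u_i,\qquad u_{i+1}\ge v_i,\qquad v_{i+1}\ge\tfrac12\left(u_i+v_i+4^{-i}\right)\qquad(i\in[n]).
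\end{aligned}
\tag{1}
$$

### 3.1 The Least Solution

Setting each variable in turn to its largest lower bound gives a point $(\bar u,\bar v)$ that depends on $\theta$:

$$
\bar u_1=\theta,\quad \bar v_1=\tfrac12,\quad
\bar u_{i+1}=\max\{\bar u_i,\bar v_i\},\quad
\bar v_{i+1}=\tfrac12\left(\bar u_i+\bar v_i+4^{-i}\right).
\tag{2}
$$

**Lemma 1.** *The point $(\bar u,\bar v)$ solves (1) and lies in the unit cube. Every solution of (1) satisfies $(u,v)\ge(\bar u,\bar v)$.*

*Proof.* By construction, the point is nonnegative and solves (1). Induction gives $\bar u_i\le1$ and $\bar v_i\le1-2\cdot4^{-i}$, because
$$\tfrac12\left(1+(1-2\cdot4^{-i})+4^{-i}\right)=1-2\cdot4^{-(i+1)}.$$
The last claim also follows by induction, since the lower bounds on $u_{i+1}$ and $v_{i+1}$ are nondecreasing in $u_i$ and $v_i$. ∎

### 3.2 Sign Patterns

Let $d_i=\bar u_i-\bar v_i$. Since $\max\{a,b\}-\frac12(a+b)=\frac12|a-b|$, equation (2) gives

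$$
d_1=\theta-\tfrac12,\qquad d_{i+1}=\tfrac12\left(|d_i|-4^{-i}\right).
\tag{3}
$$

This is a rescaled tent map, and running it backwards produces any sequence of signs.

**Lemma 2.** *For every $\sigma\in\{-1,1\}^n$, there is $\theta\in[0,1]$ such that $\sigma_id_i\ge4^{-n}$ for all $i\in[n]$.*

*Proof.* Put $\delta_{n+1}=0$ and $\delta_i=\sigma_i(4^{-i}+2\delta_{i+1})$ for $i=n,\dots,1$. If $|\delta_{i+1}|<2\cdot4^{-(i+1)}$, then

$$
0<\sigma_i\delta_i=4^{-i}+2\delta_{i+1}<2\cdot4^{-i}.
$$

By downward induction, this holds for all $i\in[n]$. In particular, $|\delta_1|<\frac12$ and $\delta_{i+1}=\frac12(|\delta_i|-4^{-i})$. Hence $\theta=\frac12+\delta_1$ lies in $[0,1]$, and (3) gives $d_i=\delta_i$ for all $i$. Finally, each $\sigma_i\delta_i$ is positive and an integer multiple of $4^{-n}$. ∎

## 4 Proof of Theorem 1

Let $F$ be a formula in conjunctive normal form on the variables $\xi_1,\dots,\xi_n$. We may assume that $F$ has at least one clause and that no clause contains both a variable and its negation. For each clause $C$, define the linear form

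$$
L_C(u,v)=\sum_{i:\ \xi_i\in C}v_i\;+\sum_{i:\ \neg\xi_i\in C}u_i\;+\sum_{i:\ \xi_i,\neg\xi_i\notin C}u_{i+1},
$$

which has exactly one term for each $i\in[n]$. Given $\theta$, the follower chooses $u$, $v$ and a scalar $z$ by solving

$$
\min_{\mathbf 0\le(u,v,z)\le\mathbf 1}\left\{\mathbf 1^\top u+\mathbf 1^\top v+z\;:\;(u,v)\text{ solves (1)},\ \ nz\ge L_C(u,v)\text{ for every clause }C\right\}.
\tag{4}
$$

The leader chooses $\theta\in[0,1]$ to minimize

$$
f=nz-\sum_{i=1}^n u_{i+1}.
\tag{5}
$$

This is an instance of (P) with $c_{22}=\mathbf 1$, and it can be written down in polynomial time. The leader's variable occurs only in the first row, $-\theta+u_1\ge0$, so $A_{21}=-e_1$.

**Lemma 3.** *Problem (4) has a unique optimal solution for every $\theta\in[0,1]$. The leader's optimal value is at most $-4^{-n}$ if $F$ is satisfiable, and is $0$ otherwise.*

*Proof.* Let $\bar z=\frac1n\max_C L_C(\bar u,\bar v)$. By Lemma 1, $\bar z\in[0,1]$ and $(\bar u,\bar v,\bar z)$ is feasible for (4). Every feasible point has $(u,v)\ge(\bar u,\bar v)$, and hence $z\ge\bar z$, because each $L_C$ has nonnegative coefficients. Thus $(\bar u,\bar v,\bar z)$ is the unique optimal solution.

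Since $\bar u_{i+1}-\bar v_i=[d_i]^+$ and $\bar u_{i+1}-\bar u_i=[-d_i]^+$, the leader's objective at this point is

$$
f=-\min_C\left(\sum_{i:\ \xi_i\in C}[d_i]^++\sum_{i:\ \neg\xi_i\in C}[-d_i]^+\right)\le 0.
\tag{6}
$$

Suppose that $F$ is unsatisfiable. Given any $\theta$, set $\xi_i$ true exactly when $d_i>0$. Some clause is false under this assignment, and all its terms in (6) vanish. Hence $f=0$.

Suppose that $F$ has a satisfying assignment. Let $\sigma_i=1$ if $\xi_i$ is true and $\sigma_i=-1$ otherwise, and take $\theta$ from Lemma 2. Every clause contains a true literal, whose term in (6) is at least $4^{-n}$. Hence $f\le-4^{-n}$. ∎

*Proof of Theorem 1.* Lemma 3, with $t=-4^{-n}$, gives NP-hardness under all the stated restrictions.

Membership in NP is known [1], and we recall the standard argument (see also [2]). Write the follower's constraints in (P), bounds included, as $ax_1+Bx_2\ge b$. By LP duality, $(x_1,x_2)$ is feasible for (P) if and only if there are a set $I$ of rows and a vector $\lambda$ such that

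$$
0\le x_1\le1,\qquad ax_1+Bx_2\ge b\ \text{ with equality on } I,\qquad B_I^\top\lambda=c_{22},\qquad\lambda\ge\mathbf 0.
$$

Here $B_I$ consists of the rows of $B$ in $I$. The feasible set of (P) is therefore a finite union of polytopes, so the optimum is attained whenever (P) is feasible. It follows that the optimal value is at most $t$ if and only if, for some $I$, this linear system has a solution with $c_{11}x_1+c_{12}^\top x_2\le t$. Given the certificate $I$, this can be tested in polynomial time. ∎

The theorem in [13] is followed by remarks on the pessimistic variant, on coefficient magnitudes, and on approximation. All three carry over.

**Remark 1 (Pessimistic variant).** The follower's response is unique, so the same instance proves that the pessimistic variant is NP-hard.

**Remark 2 (Small coefficients).** As in [13], auxiliary variables can generate the exponential constants. Add follower variables $\varepsilon_1,\dots,\varepsilon_n\in[0,1]$ of cost $1$, with $4\varepsilon_1\ge1$ and $4\varepsilon_{i+1}\ge\varepsilon_i$. Replace $4^{-i}$ by $\varepsilon_i$ in (1). All lower bounds remain nondecreasing, so the unique response is $(\bar u,\bar v,\bar z)$ together with $\varepsilon_i=4^{-i}$.

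The minimum of $f+\varepsilon_n$ is then at most $0$ if and only if $F$ is satisfiable. After clearing denominators, all data are integers of absolute value at most $\max\{n,4\}$. Theorem 1 and Remark 1 therefore hold in the strong sense.

**Remark 3 (Optimal value $-1$ or $0$).** To (4), or to its version in Remark 2, add follower variables $r_0,\dots,r_n\in[0,1]$ of cost $0$, with $r_0\le-f$ and $r_i\le4r_{i-1}$ for $i\in[n]$. Let the leader minimize $-r_n$. By (6), the previous response remains feasible with $r=\mathbf 0$, so the optimal values of the old variables do not change.

If $F$ is unsatisfiable, then $r=\mathbf 0$ is forced. Otherwise, $r_i=4^{i-n}$ is feasible for a suitable $\theta$. The optimistic value is thus $-1$ if $F$ is satisfiable and $0$ if it is not.

## 5 Extension to a Bilevel Pricing Problem

Sugishita and Carvalho also prove hardness when the leader's variable enters a cost coefficient instead of a constraint:

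$$
\min_{x_1\in[0,1],\,x_2}\left\{c_{12}^\top x_2\;:\;x_2\in\operatorname*{arg\,min}_{x_2'}\left\{(c_{22}+x_1e_1)^\top x_2' : A_{22}x_2'\ge b_2\right\}\right\}.
\tag{Q}
$$

Their proof builds a second gadget and analyzes its dual. Here the polytope of Section 4 can be reused.

**Theorem 2** ([13])**.** *It is NP-hard to decide whether the optimal value of (Q) is at most a given rational number.*

*Proof.* Write $y=(u,v,z)\in\mathbb R^N$, where $N=2n+3$, and let $\bar y(\theta)$ be the optimal solution of (4). Let $Y$ be the feasible set of (4) for $\theta=0$. The follower minimizes $\frac1N\mathbf 1^\top y+(x_1-1)u_1$ over $Y$, and the leader minimizes (5).

Among the points of $Y$ with $u_1=\theta$, the point $\bar y(\theta)$ is the least. Put $g(\theta)=\frac1N\mathbf 1^\top\bar y(\theta)$. The optimal responses to $x_1$ are then exactly the points $\bar y(\theta)$ for which $\theta$ minimizes $g(\theta)-(1-x_1)\theta$ over $[0,1]$.

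Each coordinate of $\bar y(\theta)$ is built from $\theta$ and constants by taking maxima, taking averages, and adding constants. Hence $g$ is convex and piecewise linear, with slopes in $[0,1]$. Every $\theta\in[0,1]$ is therefore a minimizer for some $x_1\in[0,1]$: take $1-x_1$ to be the slope of a piece containing $\theta$. The responses available to the leader are thus exactly the points $\bar y(\theta)$ with $\theta\in[0,1]$, and Lemma 3 applies. ∎

## 6 Conclusions

Bilevel LP with one upper-level variable is NP-complete even when the follower only computes maxima and averages. In the instance (4)–(5), every strictly positive follower cost vector gives the same response, and each coordinate of that response is convex and nondecreasing in the leader's variable. The hardness comes from the subtraction in the leader's objective. The general results of [13] on lexicographic weights, exact penalties and solution sizes remain useful in their own right, but this theorem does not require them.
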